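# Split then Probe: Regularized Networks Provably Separate Core and Spurious Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Retraining only the last layer of a network often removes its reliance on spurious features. For linear networks, Ye, Zou and Zhang (2023) tied this success to the core features being less noisy than the spurious ones. We develop a theory for nonlinear networks and nonparametric distributions, assuming that the core and spurious inputs are independent given the label. We first prove that, for a broad class of penalties, training with the exponential loss decomposes exactly into a core problem and a spurious problem. We then consider wide two-layer networks with a smooth activation, fixed output weights and ordinary weight decay. Every near-minimizer splits into core neurons, spurious neurons and a quadratic polynomial. Up to a quadratic, the core neurons solve the problem from which the spurious inputs have been deleted. This holds in an unknown basis, whichever features are noisier, with dimension-free constants, and the quadratic exception is unavoidable. Finally, when the two kinds of features occupy disjoint, unknown sets of coordinates, we give an objective with no such exception. It makes last-layer retraining succeed for ReLU networks of any depth, even under perfect spurious correlation.

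## 1 Introduction

A classifier can reach high accuracy by using cues that have nothing to do with its task. In Waterbirds, the background reveals the class of most birds (Sagawa et al., 2020). In Dominoes, an MNIST digit reveals the class of the CIFAR image attached to it (Shah et al., 2020). Empirical risk minimization (ERM) exploits such *spurious features*, and its accuracy collapses when they stop agreeing with the label.

Kirichenko et al. (2023) observed that the damage is often confined to the last layer. Refitting that layer on a little unbiased data, known as *test-time probing*, restores much of the accuracy. Ye et al. (2023) analyzed this strategy for two-layer linear networks and found that it deteriorates when the core features are the noisier ones. Their remedy, Freeze then Train (FTT), is guaranteed to work in the linear model when the core signal lies among the leading principal components.

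For nonlinear networks, experiments suggest a different mechanism. Qiu et al. (2024) observe that the network divides into a core subnetwork and a spurious subnetwork, and ask which conditions cause this. LaBonte and Muthukumar (2026) see the same division in simulations, and note that the premise of last-layer retraining still lacks a theoretical justification. Two questions follow. *Why, and to what extent, does a nonlinear network keep core and spurious features in different neurons?* And *can training guarantee this separation, however strong the spurious correlation is?*

In this paper we answer both questions for near-minimizers of regularized risk. The main structural assumption is that the core and spurious inputs are independent given the label. We assume no teacher network, Gaussian law or particular feature map.

Theorem 1 shows that training **decomposes exactly** whenever a neuron costs at least as much as its core and spurious restrictions together. The spurious features then affect the core problem through a single number, the effective regularization strength. Weight decay with fixed output weights has this property, by the Pythagorean theorem.

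Theorem 2, our main result, turns this into a statement about neurons. Any continuous noise in the spurious inputs makes a nonlinear mixed neuron strictly wasteful, so **only a polynomial of degree at most two can remain mixed**. Theorem 3 shows that this exception is necessary. A linear network has nothing but a polynomial part, which reconciles our result with the failure found by Ye et al. Theorem 4 gives an asymptotic counterpart for ReLU networks with both layers trained under cross-entropy.

We then propose Split then Probe (STP), which combines a logarithmic loss with a path penalty. By Theorem 5, every near-minimizer of its objective, at any depth, contains a subnetwork that is near-optimal for the data without spurious features. The bound does not depend on the spurious distribution.

**Related Works on robustness to spurious correlations.** Group-robust and invariant learning use group labels or several environments (Sagawa et al., 2020; Arjovsky et al., 2019). We use neither. Existing analyses of feature learning treat specific distributions, such as patch models (Chen et al., 2023; Deng et al., 2023), parities (Qiu et al., 2024), and XOR with a linear shortcut (LaBonte and Muthukumar, 2026). They describe training trajectories, which we do not. Morwani et al. (2023) also assume conditional independence, and prove reliance on a single linear coordinate for a family of separable datasets. The suppression of one feature by another was studied as gradient starvation by Pezeshki et al. (2021).

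**Related Works on representation learning.** The closest separation theorems concern linear autoencoders with nonnegative activations (Whittington et al., 2023; Dorrell et al., 2025). The latter paper leaves nonlinear networks open. Our proofs use several known tools:

- the convex view of wide networks (Bach, 2017) and path norms (Neyshabur et al., 2015);
- the duality between exponential loss and relative entropy (Lebanon and Lafferty, 2001; Altun and Smola, 2006);
- dual certificates for locating the support of a solution (Duval and Peyré, 2015);
- the hybrid argument for product measures, which is related to the subadditivity bounds of Ding et al. (2021).

## 2 Preliminary

We study binary classification with $y$ uniform on $\{\pm1\}$. The training law is $P$, with class-conditional laws $P_y$ and expectations $\mathbb E_y$. A random vector $x$ is $K$-sub-Gaussian if $\mathbb E\exp((v\cdot x)^2/K^2)\le2$ for all unit vectors $v$. A *$\delta$-minimizer* of an objective is a point whose value is within $\delta$ of the infimum.

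**Spurious correlation.** The input consists of a core block $x_1$ and a spurious block $x_2$. We write $P^b$ for the law of $(x_b,y)$. A test environment preserves $P^1$ and changes how $x_2$ is generated. The learner sees only $P$ and is not told where the blocks lie.

**Non-realizable noise.** We measure the noise of block $b$ by the overlap of its two classes,
$$\rho_b=\int\sqrt{dP^b_+\,dP^b_-}=\inf_g\mathbb E\,e^{-yg(x_b)},\qquad \rho=\rho_1\rho_2 .$$
The optimal $g$ is the *Bayes score* $f_b^*=\frac12\log(dP_+^b/dP_-^b)$. If $y$ is a function of $x_b$ flipped independently with probability $\eta$, then $\rho_b=2\sqrt{\eta(1-\eta)}$.

**Goal.** We train on $P$, freeze the hidden layers, and refit the last layer in the test environment. The benchmark is the *clean problem*, which is training on $P^1$ alone.

## 3 Theory: Learned Features Separate under Spurious Correlation

This section describes the near-minimizers of regularized ERM. Proofs are in Appendices A and B.

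### 3.1 Problem Setup

**Data generation mechanism.** Throughout the paper we assume
$$P_y=P_y^1\otimes P_y^2,\qquad y=\pm1. \tag{1}$$
This describes Dominoes, where two images with the same label are drawn independently. It also describes the Boolean models of Qiu et al. (2024) and LaBonte and Muthukumar (2026).

**Models.** A *dictionary* is a family of units $h$. Each unit is a function of $x$ with a cost $c(h)\in[0,\infty)$, and satisfies $\mathbb Ee^{t|h|}<\infty$ for all $t$. A network $\theta$ of any finite width has output and penalty
$$f=a_0+\sum_ja_jh_j,\qquad \Omega(\theta)=\sum_j|a_j|\,c(h_j).$$
For a set $I$ of indices, let $f_I=\sum_{j\in I}a_jh_j$.

The dictionary contains *core units*, which read only $x_1$, and *spurious units*, which read only $x_2$. Core networks and spurious networks are built from these. We call the dictionary **splittable** if each unit $h$ has numbers $c_1(h),c_2(h)$ such that:

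- every restriction $h(\cdot,z)$ is a core unit of cost $c_1(h)$;
- every restriction $h(z',\cdot)$ is a spurious unit of cost $c_2(h)$;
- $c_1(h)+c_2(h)\le c(h)$.

We write $\theta|_z$ for the core network obtained by fixing $x_2=z$. The *mixing cost* of $\theta$ is
$$M(\theta)=\sum_j|a_j|\big(c(h_j)-c_1(h_j)-c_2(h_j)\big)\ge0.$$

**Optimization.** We work with the population exponential loss $L(f)=\mathbb Ee^{-yf(x)}$. Optimizing the intercept gives
$$Z(f)=\min_{t\in\mathbb R}L(f+t)=\big(\mathbb E_+e^{-f}\;\mathbb E_-e^{f}\big)^{1/2}\ge\rho .$$
The regularized ERM objective and its logarithmic form are
$$R(\theta)=L(f)+\lambda\Omega(\theta),\qquad J(\theta)=\log Z(f)+\mu\Omega(\theta),$$
with $\lambda,\mu>0$. Their infima over all widths are $R^*$ and $J^*$. We write $J_1^*$ and $J_2^*$ for the infima of $J$ over core networks and spurious networks. Thus $J_1^*$ is the value of the clean problem.

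### 3.2 Theoretical Analysis: Training Decomposes

We first relate the two objectives.

**Lemma 1.** *Suppose that $\rho>0$, or that $|h-h(0)|\le c(h)$ for all units. Let $\ell$ be a limit point of $L(f)$ along a minimizing sequence for $R$. Then $\ell\in[\rho,1]$ and $\ell>0$. With $\mu=\lambda/\ell$,*
$$R^*=\ell(1-\log\ell+J^*),\qquad R(\theta)-R^*\ge\ell\,(J(\theta)-J^*)\quad\text{for all }\theta.$$

**Theorem 1 (Decomposition).** *Suppose the dictionary is splittable and $J_1^*,J_2^*$ are finite. Then*
$$J^*=J_1^*+J_2^*.$$
*Moreover, there is a measure $\nu$ on the spurious block, of mass at least $\rho_2^2/2$, such that every network satisfies*
$$J(\theta)-J^*\ \ge\ \mu M(\theta)+\int\big(J(\theta|_z)-J_1^*\big)\,\nu(dz). \tag{2}$$

So when $\rho_2>0$, ERM implicitly solves the clean problem. A predictive spurious feature affects that problem only by lowering the training loss $\ell$, which raises the effective regularization $\lambda/\ell$.

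For probing to work, the clean solution must also be accessible from the last layer. Let $\mathbb R^d=V_1\oplus V_2$ be an unknown orthogonal decomposition, and write $x=x_1+x_2$ and $w=w_1+w_2$ accordingly. An invertible linear mixing of the blocks reduces to this case by whitening with the within-class covariance. Consider the dictionary
$$h(x)=\sigma(w\cdot x+b),\qquad c(h)=\|w\|^2. \tag{3}$$
It is splittable, because fixing one block only shifts the bias, and $\|w\|^2=\|w_1\|^2+\|w_2\|^2$.

For the usual network with fixed output weights, $\Omega$ is ordinary weight decay:
$$f(x)=a_0+\frac1{\sqrt m}\sum_{j=1}^m(-1)^j\sigma(w_j\cdot x+b_j),\qquad R=L(f)+\frac{\lambda}{\sqrt m}\|W\|_F^2. \tag{4}$$

**Assumption 1.** The function $\sigma''$ is nonzero, is integrable, and extends to a bounded holomorphic function on a strip around $\mathbb R$. For some $K\ge2$:

1. $x$ is $K$-sub-Gaussian given $y$;
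2. for each unit vector $v\in V_2$, the variable $v\cdot x$ has a density bounded by $K$ given $y$;
3. $\rho\ge1/K$.

The activation condition holds for tanh, sigmoid, softplus, GELU and SiLU. Condition 2 holds, for suitable $K$, once the spurious block contains any amount of additive isotropic Gaussian noise. No ordering of $\rho_1$ and $\rho_2$ is assumed.

**Theorem 2 (Separation under Weight Decay).** *Under Assumption 1, there is a constant $C=C(\lambda,K,\sigma)$ with the following property. Let $0<\varepsilon\le1/2$, let $\theta$ be any $\varepsilon^C$-minimizer of $R$ over the dictionary (3), and let $\mu=\lambda/\ell$ be as in Lemma 1. Define the core and spurious neurons by*
$$I_1=\{j:\|w_{j,1}\|>\varepsilon,\ \|w_{j,2}\|<\varepsilon^3\},\qquad I_2=\{j:\|w_{j,2}\|>\varepsilon,\ \|w_{j,1}\|<\varepsilon^3\}.$$
*There are polynomials $q_0,q$ of degree at most two and a core network $g$ for which the following hold. The $L^2$ norms may be taken under any input law for which $x_1$ and $x_2$ are $K$-sub-Gaussian.*

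*(a) The neurons with $\min(\|w_{j,1}\|,\|w_{j,2}\|)\ge\varepsilon^3$ contribute at most $\varepsilon$ to $\Omega(\theta)$, and*
$$\|f-f_{I_1}-f_{I_2}-q_0\|_{L^2}\le C\varepsilon .$$

*(b) The core neurons solve the clean problem:*
$$\|f_{I_1}+q-g\|_{L^2}\le C\varepsilon,\qquad J(g)\le J_1^*+C\varepsilon .$$

*(c) Suppose that at test time $x_2$ is $K$-sub-Gaussian and independent of $(x_1,y)$. Then the classification error of $f_{I_1}+q$ exceeds the Bayes error by at most*
$$\sqrt{2\mathcal A(\lambda/\rho)}+C\sqrt\varepsilon,\qquad\text{where}\quad \mathcal A(s)=\inf_{g\text{ core}}Z(g)e^{s\Omega(g)}-\rho_1 .$$
*The function $\mathcal A$ depends only on the clean problem, and $\mathcal A(s)\to0$ as $s\to0$.*

The probe in (b) keeps the trained output weights on $I_1$, sets the others to zero, and adds a quadratic. It therefore does not rely on the expressive power of a wide random layer.

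The mechanism is as follows. Seen from the core block, the spurious part of a mixed neuron is random noise in its bias. An optimal neuron must achieve the largest possible correlation with the residual per unit of cost. That correlation is a nonconstant analytic function of the bias, so averaging over the noise strictly lowers it. Mixing saves no penalty in return.

The near-minimizers in Theorem 2 can be reached by the networks (4), and by noisy gradient descent in its mean-field limit.

**Proposition 1.** *Suppose Assumption 1 holds.*

*(a) The infimum of $R$ over the networks (4) tends to $R^*$ as $m\to\infty$.*

*(b) Let $\sigma=\tanh$. For a probability law $\chi$ on $(w,b)$, put*
$$f_\chi=A\int\tanh(w\cdot x+b)\,d\chi,\qquad G(\chi)=L(f_\chi)+\int(\lambda A\|w\|^2+b^2)\,d\chi .$$
*Fix $\varepsilon$. Take $A$ large enough, and then $\alpha$ large enough. Run the mean-field Langevin dynamics of $G$ from a Gaussian law, with a smooth decreasing temperature equal to $\alpha/\log t$ for large $t$. Then the conclusions of Theorem 2, with integrals in place of sums, hold at all sufficiently large times.*

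The polynomial cannot be dropped.

**Theorem 3 (Lower Bound).**

*(a) Let $x\mid y\sim\mathcal N(yv,I)$ with $v_1,v_2\ne0$. For every $\delta>0$, some $\delta$-minimizer of $R$ has hidden units that depend only on $v\cdot x$. If $x_2$ is an independent standard Gaussian at test time, every classifier built on these units has error at least $\mathsf T(\|v_1\|^2/\|v\|)$. The Bayes error is $\mathsf T(\|v_1\|)$. Here $\mathsf T$ is the standard Gaussian tail function.*

*(b) Let $d$ be even and $x\mid y\sim\mathcal N\big(0,(1+\tfrac{y}{2\sqrt d})I\big)$. Every subspace $V_1$ of dimension $d/2$ satisfies (1) and conditions 1–3, with an absolute constant $K$. For any features $\phi_1,\dots,\phi_m\in L^2(\mathcal N(0,I))$, one such $V_1$ has*
$$\operatorname{dist}^2\big(f_1^*,\operatorname{span}\{1,\phi_1,\dots,\phi_m\}\big)\ge\frac1{32}\Big(1-\frac mN\Big),\qquad N=\frac{d(d+1)}2-1 .$$

Part (a) is the classification analogue of the failure in Ye et al. (2023): the error tends to $1/2$ as the spurious signal grows. Part (b) applies to every algorithm. Recovering the core score from one environment can require order $d^2$ features, which is the number of monomials that Theorem 2 adds.

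If the output weights are also trained with weight decay, the cost of a unit becomes $\|w\|$, which is not splittable. A different argument still gives recovery in the limit of vanishing regularization.

**Theorem 4 (Cross-Entropy with Both Layers Trained).** *Suppose $x$ has full support and finite mean, and $f_1^*,f_2^*$ are finite and continuous. Let $f_n$ be two-layer ReLU networks with $\sum_j|a_j|\|w_j\|\le B$ whose risk $\mathbb E\log(1+e^{-2yf_n})$ tends to the Bayes risk. Form $f_n'$ by multiplying each $a_j$ by $\|w_{j,1}\|^2/\|w_j\|^2$, with $0/0=0$. Then $f_n'+q_n\to f_1^*$ locally uniformly, for some affine functions $q_n$.*

For example, suppose $f_1^*+f_2^*$ is a pointwise limit of ReLU networks with $\sum_j|a_j|\|w_j\|\le B_0$. Then cross-entropy plus $\frac\lambda2(\|a\|^2+\|W\|_F^2)$ has infimum at most the Bayes risk plus $\lambda B_0$. Its $o(\lambda)$-minimizers therefore satisfy the hypotheses as $\lambda\to0$.

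## 4 Method: Guaranteeing Test-Time Probing

Two obstacles remain. The polynomial part can stay mixed, and a nearly noiseless spurious feature can make $\lambda/\ell$ so large that the core is ignored. We remove both when the blocks are unknown, complementary sets of coordinates of $x\in[-1,1]^d$. This section assumes only (1).

### 4.1 Method: Split then Probe

Consider a ReLU network with $D\ge1$ hidden layers, weight matrices $W_1,\dots,W_D$, arbitrary biases and last hidden units $h_j$. Let $\pi_j\in\mathbb R_+^d$ be row $j$ of $|W_D|\cdots|W_1|$, with absolute values taken entrywise. Since ReLU is 1-Lipschitz,
$$|h_j(x)-h_j(x')|\le\langle\pi_j,|x-x'|\rangle . \tag{5}$$
Fix $p\in(0,1)$ and set
$$c(h_j)=\|\pi_j\|_p,\qquad u(\theta)=\sum_j|a_j|\pi_j,\qquad \kappa=2^{1/p}-2 .$$

We regard each last hidden unit, together with everything upstream of it, as a dictionary unit. Sums of networks are realized by placing them side by side. Fixing one block changes only the first-layer biases, so $c_b(h_j)=\|\pi_{j,b}\|_p$, where $\pi_{j,b}$ is the part of $\pi_j$ on block $b$.

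The function $\|\cdot\|_p$ is superadditive on nonnegative vectors. Applying this to $(s,t)=(t,t)+(s-t,0)$ for $s\ge t\ge0$ gives
$$c=(c_1^p+c_2^p)^{1/p}\ \ge\ c_1+c_2+\kappa\min(c_1,c_2). \tag{6}$$
The dictionary is therefore splittable, and every mixed unit pays a surcharge, including a linear one.

This cost does not by itself prevent starvation. Theorem 1 locates the threshold exactly.

**Proposition 2.** *Let $x_2$ be the single bit $y$, flipped independently with probability $\eta$, and let $\lambda<1-2\eta$. Put $\gamma=\sup|\mathbb E[yh]|/c(h)$, over core units of positive cost, and assume $\gamma>0$. Then $R$ has a minimizer that is a spurious network if and only if*
$$4\eta(1-\eta)\le\lambda^2(\gamma^{-2}-1).$$

By (5), $\gamma\le1$. So when $\eta=0$, ignoring the core is optimal however small $\lambda$ is. STP avoids this by taking the logarithm of the loss, which fixes the effective regularization. It also adds a quadratic term that keeps the objective bounded below on separable data:
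$$\Phi(\theta)=\log Z(f)+\mu\,\Omega(\theta)+\mu^2\|u(\theta)\|_2^2 .$$

> **Algorithm 1: Split then Probe**
>
> **Input:** training data, depth $D$, and parameters $\mu>0$, $p\in(0,1)$.
>
> 1. Train all layers to approximately minimize $\Phi$.
> 2. Freeze the hidden layers.
> 3. Refit the last layer in the test environment.

### 4.2 Theoretical Guarantees of STP

Let $\Phi_1^*$ be the infimum of $\Phi$ over core networks. It depends only on the clean problem.

**Theorem 5 (STP Bound).** *Let $\theta$ be any $\delta$-minimizer of $\Phi$. Put*
$$I=\{j:\|\pi_{j,1}\|_p>\|\pi_{j,2}\|_p\},\qquad \xi=\frac{\delta}{\mu\kappa}.$$
*There is a core network $g$ of depth $D$ with*
$$\sup_{x\in[-1,1]^d}|f_I(x)-g(x_1)|\le\xi,\qquad \Phi(g)\le\Phi_1^*+\delta+\xi .$$
*Consequently, there is an intercept $t$ such that in every test environment, even one that chooses $x_2$ adversarially in the cube,*
$$\mathbb E_{te}\,e^{-y(f_I(x)+t)}\le\exp(\Phi_1^*+\delta+2\xi).$$
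*As $\mu\to0$, $e^{\Phi_1^*}$ tends to the clean Bayes risk $\rho_1$.*

No property of the spurious law appears in these bounds. In particular, they hold when the spurious block determines the label and the training distribution has no minority examples.

### 4.3 Discussions on STP

**Selection of $p$.** With $1/p=1+1/\log d$, the penalty $\Omega$ is within a factor $e$ of the usual $\ell_1$ path norm, and $\kappa\ge1/\log d$.

**Approximate independence.** Suppose each $P_y$ has density between $e^{-\zeta}$ and $e^{\zeta}$ with respect to a product law. Replacing it by that law changes $\log Z$ by at most $\zeta$. Theorem 5 then applies to the product law with $\delta+2\zeta$ in place of $\delta$.

**Finite samples.** Let $\widehat Z$ be computed from $n$ samples per class.

**Lemma 2.** *Let $\Theta$ consist of the depth-$D$ networks with $\Omega\le B$ whose output varies by at most $\Gamma$ on the support of each class. For an absolute constant $C$, with probability at least $1-\beta$,*
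$$\sup_\Theta|\log\widehat Z-\log Z|\le\zeta_n:=Ce^{\Gamma}\,\frac{2^DB\sqrt{\log 2d}+\sqrt{\log(2/\beta)}}{\sqrt n}.$$

If $\Theta$ contains a $\delta$-minimizer of $\Phi$, then an empirical minimizer over $\Theta$ satisfies Theorem 5 with $\delta+2\zeta_n$.

**Computational cost.** Our guarantees concern near-global minimizers, however they are found. We do not prove that plain SGD finds one. The width and time in Proposition 1 depend on the distribution and are not claimed to be polynomial. The exponent in Theorem 2 comes from a compactness argument and is not explicit.

## 5 Conclusions

When core and spurious inputs are independent given the label, a splittable penalty turns training into two separate problems. Under weight decay with fixed output weights, the nonlinear neurons follow this division, and only a quadratic polynomial can remain mixed. STP gives complete separation for coordinate blocks, at any depth and any strength of spurious correlation. It remains open to obtain comparable guarantees along plain SGD trajectories, and for features that are entangled nonlinearly.

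## Appendix A. Proof of Theorems

Call a law *balanced* if its label is uniform. Let $P^f$ be the balanced law with class conditionals proportional to $e^{-yf}P_y$. We use the entropy inequality
$$\mathbb E_Q\phi\le \mathrm{KL}(Q\|P)+\log\mathbb E_Pe^\phi .$$
It shows that all units are integrable under any $Q$ with $\mathrm{KL}(Q\|P)<\infty$. For such a balanced $Q$, expanding $\log(dP^f/dP)=-yf-\log\mathbb E_ye^{-yf}$ gives
$$J(\theta)+\mathrm{KL}(Q\|P)=\mathrm{KL}(Q\|P^f)+\sum_j\big(\mu|a_j|c(h_j)-a_j\mathbb E_Q[yh_j]\big). \tag{7}$$

Call $Q$ *feasible* if $|\mathbb E_Q[yh]|\le\mu c(h)$ for all units. In that case every term on the right of (7) is nonnegative, so $J^*\ge-\mathrm{KL}(Q\|P)$. A feasible law attaining equality is a *certificate*. For a certificate, the left side of (7) equals $J(\theta)-J^*$.

**Lemma 3.** *For any dictionary and any $\mu\ge0$ with $J^*>-\infty$, a certificate exists.*

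### A.1 Proof of Theorem 1

**Proof sketch.** We multiply the certificates of the two blocks and show that the product certifies the joint problem.

Let $Q^1,Q^2$ be certificates for the core and spurious problems. Define a balanced law by $Q_y=Q_y^1\otimes Q_y^2$. By (1), $\mathrm{KL}(Q\|P)=-J_1^*-J_2^*$. The identity
$$Q_+-Q_-=(Q_+^1-Q_-^1)\otimes Q_+^2+Q_-^1\otimes(Q_+^2-Q_-^2)$$
gives
$$\mathbb E_Q[yh]=\int\mathbb E_{Q^1}[yh(\cdot,z)]\,Q_+^2(dz)+\int\mathbb E_{Q^2}[yh(z',\cdot)]\,Q_-^1(dz'). \tag{8}$$
The integrands are bounded in absolute value by $\mu c_1(h)$ and $\mu c_2(h)$. Hence $Q$ is feasible, and $J^*\ge J_1^*+J_2^*$.

For a core network $g$ and a spurious network $g'$, (1) gives $Z(g+g')=Z(g)Z(g')$. This proves the reverse inequality, so $Q$ is a certificate.

**Proof of (2).** Let $\nu=\min(Q_+^2,Q_-^2)$. By (8), the sum in (7) is at least
$$\mu M(\theta)+\int\big(\mu\Omega(\theta|_z)-\mathbb E_{Q^1}[yf(\cdot,z)]\big)\,Q_+^2(dz).$$
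The integrand is nonnegative, so we may replace $Q_+^2$ by $\nu$.

Under $P_y^f$, the conditional law of $x_1$ given $x_2=z$ is $(P^1)_y^{f(\cdot,z)}$. The chain rule for relative entropy and the bound $Q_y^2\ge\nu$ therefore give
$$\mathrm{KL}(Q\|P^f)\ge\int\mathrm{KL}\big(Q^1\,\|\,(P^1)^{f(\cdot,z)}\big)\,\nu(dz).$$
Adding the two bounds and applying (7) to the core problem proves (2).

**Mass of $\nu$.** Take spurious networks $g_n$ with $J(g_n)\to J_2^*\le0$. Then $\limsup Z(g_n)\le1$. By (7) and Pinsker's inequality, $(P^2)^{g_n}\to Q^2$ in total variation.

The two classes of $(P^2)^{g_n}$ have overlap exactly $\rho_2/Z(g_n)$. Hence $\int\sqrt{dQ_+^2dQ_-^2}\ge\rho_2$. By Cauchy–Schwarz,
$$\rho_2^2\le\int\min(dQ_+^2,dQ_-^2)\int\max(dQ_+^2,dQ_-^2)\le2\int d\nu .\qquad\blacksquare$$

### A.2 Proof of Theorem 2

**Proof sketch.** Here $M=0$, so Theorem 1 alone does not exclude mixed neurons. Lemma 4 shows that they have strict slack in (7). We then compare the core neurons with a typical restriction $\theta|_z$.

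In this proof, and in that of Lemma 4, $C$ denotes constants that depend only on $(\lambda,K,\sigma)$ and may change between lines. Let $Q$ be the product certificate from A.1. We have $\lambda\le\mu\le K\lambda$.

Since $-J^*\le\log K$, we also have $\mathrm{KL}(Q_y\|P_y)\le2\log K$. Put $p_0=(2K^2)^{-4}$. Applying the entropy inequality to $(v\cdot x)^2/(K^2\|v\|^2)$ and to $\log(1/p_0)\mathbf 1_E$ gives
$$\mathbb E_{Q_y}(v\cdot x)^2\le C\|v\|^2,\qquad P_y(E)\le p_0\ \Longrightarrow\ Q_y(E)\le\tfrac14 . \tag{9}$$

**Lemma 4.** *There is $C_1=C_1(\lambda,K,\sigma)$ such that, for $0<\tau\le1/2$, every unit with $\min(\|w_1\|,\|w_2\|)\ge\tau$ satisfies*
$$|\mathbb E_Q[yh]|\le(\mu-\tau^{C_1})\|w\|^2 .$$

Let $\delta=R(\theta)-R^*$. Choose the exponent in the theorem large enough that $K\delta\le\varepsilon^{3C_1+1}$. Lemma 1 gives $J(\theta)-J^*\le K\delta$. Since $R^*\le1$, we also have $\Omega(\theta)\le2/\lambda$.

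**Part (a).** Let $\mathcal M$ be the set of neurons with $\min(\|w_{j,1}\|,\|w_{j,2}\|)\ge\varepsilon^3$. By (7) and Lemma 4,
$$\sum_{j\in\mathcal M}|a_j|\|w_j\|^2\le K\delta\,\varepsilon^{-3C_1}\le\varepsilon . \tag{10}$$

The derivatives $\sigma',\sigma'',\sigma'''$ are bounded, by the integrability of $\sigma''$ and Cauchy's estimate. So for any $v,b$, the function $\sigma(v\cdot x+b)$ differs from its second-order Taylor polynomial in $v\cdot x$ by at most $C\min(|v\cdot x|^2,|v\cdot x|^3)$. The $L^2$ norm of this error is at most
$$C\min(\|v\|^2,\|v\|^3). \tag{11}$$

Every neuron outside $I_1\cup I_2\cup\mathcal M$ has $\|w_j\|\le2\varepsilon$. Summing (11) over $j\notin I_1\cup I_2$ with weights $|a_j|$, and using (10), gives an error of at most $C\varepsilon\Omega(\theta)+C\varepsilon$. This proves (a).

**Part (b).** We have $\sum_{j\in I_1}|a_j|\le2/(\lambda\varepsilon^2)$. Put $S(z)=\sum_{j\in I_1}|a_j||w_{j,2}\cdot z|$. By (2), (9) and $\nu\le Q_+^2$,
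$$\int\big[S(z)+J(\theta|_z)-J_1^*\big]\,\nu(dz)\le C\varepsilon .$$
Both $S(z)$ and $J(\theta|_z)-J_1^*$ are nonnegative, and $\nu$ has mass at least $1/(2K^2)$. Hence some $z$ makes both at most $C\varepsilon$. Let $g=\theta|_z$.

The part of $g$ that comes from $I_1$ differs from $f_{I_1}$ in $L^2$ by at most
$$CS(z)+C\sum_{j\in I_1}|a_j|\|w_{j,2}\|\le C\varepsilon .$$
Every $j\notin I_1$ has $\|w_{j,1}\|\le\varepsilon$ or lies in $\mathcal M$. Apply (11) with $v=w_{j,1}$ and bias $b_j+w_{j,2}\cdot z$. Together with (10), this shows that the rest of $g$ is within $C\varepsilon$ of a quadratic $q$. This proves (b).

**Part (c).** Shift $g$ and $q$ by the same constant so that $L(g)=Z(g)$. Since $J_1^*\le0$ and $\mu\le\lambda/\rho$,
$$L(g)-\rho_1\le\mathcal A(\lambda/\rho)+C\varepsilon .$$

Write $s=f_1^*(x_1)$, so that $\mathbb E[y\mid x_1]=\tanh s$. The conditional excess exponential loss of $g$ is $(\cosh(g-s)-1)/\cosh s$. Using $\cosh(g-s)+1\le2\cosh g\cosh s$, we get
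$$(\tanh g-\tanh s)^2=\frac{\cosh^2(g-s)-1}{\cosh^2g\,\cosh^2s}\le2\,\frac{\cosh(g-s)-1}{\cosh s}.$$
Infinite values of $s$ are covered by taking limits.

The excess classification error of any score $F$ is at most $\mathbb E_{te}|\tanh F-\tanh s|$. For $F=f_{I_1}+q$, this is at most $C\varepsilon+\sqrt{2(L(g)-\rho_1)}$, which gives the stated bound.

It remains to show that $\mathcal A$ vanishes at zero. Apply Lemma 3 to the core problem with $\mu=0$. Its certificate $Q^0$ satisfies $\mathbb E_{Q^0}[y\sigma(w\cdot x_1+b)]=0$ for all $w\in V_1$ and all $b$. Differentiate twice in $b$ and take the Fourier transform in $b$:
$$\widehat{\sigma''}(t)\,\mathbb E_{Q^0}[ye^{itw\cdot x_1}]=0 .$$
The first factor is nonzero at some $t\ne0$, and $w$ is arbitrary. Hence $Q_+^0=Q_-^0$.

Jensen's inequality now gives $\mathrm{KL}(Q^0\|P^1)\ge-\log\rho_1$. Thus $\inf_gZ(g)=\rho_1$ over core networks. Every such network has finite penalty, so $\mathcal A(s)\to0$ as $s\to0$. $\blacksquare$

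### A.3 Proof of Theorem 3

**Part (a).** The Bayes score is $v\cdot x$. Choose $b$ with $\sigma'(b)\neq0$, and set
$$f_s(x)=\frac{\sigma(s\,v\cdot x+b)-\sigma(b)}{s\,\sigma'(b)} .$$
As $s\to0$, the penalty is $O(s)$, and $L(f_s)\to\rho$ by dominated convergence. These networks therefore form a minimizing sequence.

At test time, $v\cdot x\mid y\sim\mathcal N(y\|v_1\|^2,\|v\|^2)$, while $x_1\mid y\sim\mathcal N(yv_1,I)$. These laws give the two error values.

**Part (b).** Put $t=1/(2\sqrt d)$. Orthogonal components of an isotropic Gaussian are independent, and $\rho=(1-t^2)^{d/4}\ge(3/4)^{1/4}$. This proves the first claim.

Let $U$ be the reflection that fixes $V_1$ and negates $V_2$. It is traceless, and
$$f_1^*(x)=\frac{t}{4(1-t^2)}\big(\|x\|^2+x^\top Ux\big)+\text{const}.$$
Let $\mathcal Q$ be the $N$-dimensional space of traceless quadratic forms. The projection $\psi$ of $f_1^*$ onto $\mathcal Q$ is the term containing $U$. Its squared norm is at least $2d\,t^2/16=1/32$.

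Choose $V_1$ uniformly at random. The orthogonal group acts irreducibly on $\mathcal Q$, so the second-moment operator of $\psi$ is a multiple of the identity. The projections of the features span at most $m$ dimensions of $\mathcal Q$. The expected squared distance from $\psi$ to this span is therefore at least $(1-m/N)/32$. Projection does not increase distances, so the claim follows. $\blacksquare$

### A.4 Proof of Theorem 4

**Proof sketch.** The reweighting converts a Laplacian in the core variables into the full Laplacian. Identifying a ReLU network up to an affine function by its Laplacian is an idea used by Ongie et al. (2020).

By (1), the Bayes score is $f^*=f_1^*+f_2^*$. The conditional cross-entropy is strictly convex with minimizer $f^*(x)$. So every subsequence of $f_n$ has a further subsequence that converges to $f^*$ almost surely, and hence on a dense set. The $f_n$ are $B$-Lipschitz. It follows that $f_n\to f^*$ locally uniformly, and that $f_1^*$ is $B$-Lipschitz.

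Let $\Delta_1$ be the Laplacian on $V_1$. A ridge function $h$ with direction $w\neq0$ satisfies $\Delta_1h=(\|w_1\|^2/\|w\|^2)\Delta h$ in the sense of distributions. Therefore
$$\Delta f_n'=\Delta_1f_n\longrightarrow\Delta_1f^*=\Delta f_1^* .$$

Choose an affine $q_n$ so that $r_n=f_n'+q_n-f_1^*$ vanishes at $0$ and at the $d$ standard basis vectors. Since $f_n'$ is $B$-Lipschitz, the $r_n$ are uniformly Lipschitz, and hence precompact under locally uniform convergence.

Every limit is harmonic by Weyl's lemma. It is also Lipschitz, so it is affine by Liouville's theorem. It vanishes at $d+1$ affinely independent points and is therefore zero. $\blacksquare$

### A.5 Proof of Theorem 5

**Proof sketch.** We linearize the quadratic penalty so that Theorem 1 applies. We then delete the weaker block from every unit.

By (5), $\log Z(f)\ge-\|u(\theta)\|_1$. Thus $\Phi$ is bounded below, and $u$ is bounded along minimizing sequences. Let $\Phi_2^*$ be the infimum of $\Phi$ over spurious networks.

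For each block $b$, choose a minimizing sequence $\theta_n$ of networks on that block with $u(\theta_n)\to u^b$. Let $\theta'$ be any network on the same block. By Hölder's inequality, $\log Z$ is convex. Applying this to the side-by-side mixture $(1-t)\theta_n+t\theta'$ and letting $n\to\infty$ gives
$$\Phi_b^*\le(1-t)\big(\Phi_b^*-\mu^2\|u^b\|^2\big)+tJ(\theta')+\mu^2\|(1-t)u^b+tu(\theta')\|^2 .$$
Equality holds at $t=0$. Differentiating there yields
$$J(\theta')+2\mu^2\langle u^b,u(\theta')\rangle\ge\Phi_b^*+\mu^2\|u^b\|^2 . \tag{12}$$

Let $u^*=u^1+u^2$, and note that the two summands have disjoint supports. The modified cost $\|\pi\|_p+2\mu\langle u^*,\pi\rangle$ is splittable, with the same mixing cost $M$. Theorem 1 for this cost, together with (12), gives
$$J(\theta)+2\mu^2\langle u^*,u(\theta)\rangle\ge\Phi_1^*+\Phi_2^*+\mu^2\|u^*\|^2+\mu M(\theta).$$
Since $\|u\|^2\ge2\langle u^*,u\rangle-\|u^*\|^2$, we obtain
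$$\Phi(\theta)\ge\Phi_1^*+\Phi_2^*+\mu M(\theta).$$

The objective $\Phi$ is additive on the sum of a core network and a spurious network. Hence $\inf\Phi=\Phi_1^*+\Phi_2^*$. By (6), a $\delta$-minimizer satisfies
$$\sum_j|a_j|\min\big(\|\pi_{j,1}\|_p,\|\pi_{j,2}\|_p\big)\le\xi . \tag{13}$$

Define
$$g=\sum_{j\in I}a_jh_j(\cdot,0),\qquad g'=\sum_{j\notin I}a_jh_j(0,\cdot).$$
By (5), (13) and $\|\cdot\|_1\le\|\cdot\|_p$, both $|f_I-g|$ and $|f-a_0-g-g'|$ are at most $\xi$ on the cube.

The network $g+g'$ has no larger penalty than $\theta$, and $\log Z$ is 1-Lipschitz in the supremum norm. Thus
$$\Phi(g)+\Phi(g')\le\Phi(\theta)+\xi\le\Phi_1^*+\Phi_2^*+\delta+\xi .$$
Using $\Phi(g')\ge\Phi_2^*$ gives the bound on $\Phi(g)$.

Choose $t$ with $L(g+t)=Z(g)$. This value is the same in every test environment, and replacing $g$ by $f_I$ multiplies it by at most $e^\xi$. Since $\log Z(g)\le\Phi(g)$, the test bound follows.

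Finally, continuous scores approach the risk $\rho_1$, by truncation of $f_1^*$ and Lusin's theorem. ReLU networks of depth $D$ approximate continuous functions uniformly on the cube. Each such network has a finite penalty, so $e^{\Phi_1^*}\to\rho_1$ as $\mu\to0$. $\blacksquare$

### A.6 Proof of Proposition 1

Fix a finite network whose objective is close to $R^*$.

**Part (a).** In (4), use $\lfloor|a_j|\sqrt m\rfloor$ copies of its $j$-th unit, with the appropriate sign. This takes $O(\sqrt m)$ neurons. Set $w=0$ in all other neurons and absorb their outputs into the intercept. The penalty converges, and the loss converges by dominated convergence.

**Part (b).** Represent the intercept by a unit with $(w,b)=(0,1)$. Place mass $|a_j|/A$ at $\operatorname{sign}(a_j)(w_j,b_j)$ and the remaining mass at the origin. Since tanh is odd, this reproduces the network, with bias penalty $O(1/A)$. Hence $\limsup_{A\to\infty}\inf G\le R^*$.

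We now use Theorem 4.1 of Chizat (2022). Its hypotheses are:

- $G$ is convex and bounded below;
- its first variation $V[\chi]$ has a gradient that is Lipschitz in the parameter and in $\chi$, for the $W_2$ distance;
- $G(\chi)+\tau\int\chi\log\chi$ has a minimizer at each temperature $\tau$;
- the laws proportional to $e^{-V[\chi]/\tau}$ satisfy a log-Sobolev inequality with constant at least $C_0e^{-\alpha_*/\tau}$.

Its conclusion is that $G(\chi_t)\to\inf G$ for the stated schedule with $\alpha>\alpha_*$, from any initial law with finite second moment and finite entropy.

In our case $G$ is convex and nonnegative, and
$$V[\chi](w,b)=-A\,\mathbb E\big[ye^{-yf_\chi}\tanh(w\cdot x+b)\big]+\lambda A\|w\|^2+b^2 .$$
The Lipschitz condition follows from $|f_\chi|\le A$ and $\mathbb E\|x\|^2<\infty$. A minimizer exists by quadratic confinement and lower semicontinuity. The first term of $V$ is bounded by $Ae^A$. The Bakry–Émery and Holley–Stroock criteria therefore give the log-Sobolev bound with $\alpha_*=2Ae^A$, on the bounded range of temperatures used.

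Since $R\le G$, the dynamics eventually gives an $\varepsilon^C$-minimizer when $A$ is large enough. Identity (7) and the estimates in A.1 and A.2 hold for these integral networks by Fubini's theorem. $\blacksquare$

### A.7 Proof of Proposition 2

A spurious network computes $sx_2+\text{const}$. Its penalty is at least $|s|$ by (5), and an always-active chain of ReLUs attains this value. Its loss with the optimal intercept is
$$Z(s)=(1-\eta)e^{-s}+\eta e^s .$$
At the best spurious network, $Z'(s)=-\lambda$. Since $Z^2-(Z')^2=4\eta(1-\eta)$, its loss is $\ell=\sqrt{4\eta(1-\eta)+\lambda^2}$.

Put $\mu=\lambda/\ell$. The inequality in the proposition is equivalent to $\mu\ge\gamma$. By Lemma 1 for the spurious problem, the best spurious network has objective $\ell(1-\log\ell+J_2^*)$.

If $\mu\ge\gamma$, then $P^1$ is feasible for the core problem. So $J_1^*=0$ and $J^*=J_2^*$. Inequality (14) below then shows that the spurious network is globally optimal.

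Conversely, suppose it is globally optimal. Lemma 1 gives $J^*=J_2^*$, and hence $J_1^*=0$. The core certificate then has zero relative entropy, so it equals $P^1$. Its feasibility gives $\mu\ge\gamma$. $\blacksquare$

## Appendix B. Proof of Lemmas

### B.1 Proof of Lemma 1

Pass to a subsequence with $L(f_n)\to\ell$ and $\Omega(\theta_n)\to B$. Then $R^*=\ell+\lambda B\le1$. Optimizing the intercept cannot improve on $R^*$, so $Z(f_n)\to\ell$ as well. We have $\ell\ge\rho$, and under the second hypothesis $\ell\ge e^{-B}$. Thus $\ell>0$.

For any network $\theta$, Hölder's inequality applied to $(1-t)\theta_n+t\theta$ gives
$$R^*\le\ell^{1-t}Z(f)^t+\lambda\big((1-t)B+t\Omega(\theta)\big).$$
Equality holds at $t=0$. Differentiating there gives $J(\theta)\ge\log\ell+\mu B$, and $\theta_n$ attains this value in the limit. Hence $J^*=\log\ell+\mu B$, which is the first identity.

For any $\ell>0$ and $\mu=\lambda/\ell$, the inequality $Z\ge\ell(1+\log(Z/\ell))$ gives
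$$R(\theta)\ge\ell\big(1-\log\ell+J(\theta)\big). \tag{14}$$
Subtracting the first identity proves the second claim. $\blacksquare$

### B.2 Proof of Lemma 2

Let $\mathcal G_k$ be the set of functions $h-h(0)$, where $h$ is a unit in layer $k$ with $\|\pi\|_1\le1$. Let $\mathcal G_0$ be the set of coordinate functions. Write $\mathfrak R_k$ for the absolute Rademacher complexity of $\mathcal G_k$.

By homogeneity, each member of $\mathcal G_k$ has the form $\mathrm{ReLU}(s+b)-\mathrm{ReLU}(b)$, with $s$ in the absolutely convex hull of $\mathcal G_{k-1}$. Since $|s|\le1$, clipping $b$ to $[-1,1]$ does not change this function. The contraction inequality gives
$$\mathfrak R_k\le2\mathfrak R_{k-1}+3/\sqrt n,\qquad \mathfrak R_0\le\sqrt{2\log(2d)/n}.$$
So the class $\{f-f(0):\theta\in\Theta\}$ has complexity at most $C2^DB\sqrt{\log(2d)/n}$.

On class $y$, subtract from $yf$ its minimum over the support. The result $\tilde f$ takes values in $[0,\Gamma]$, and differs from $y(f-f(0))$ by a constant in $[-B,B]$.

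Symmetrization, contraction and McDiarmid's inequality bound $\sup_\Theta|(\widehat{\mathbb E}_y-\mathbb E_y)e^{-\tilde f}|$ by $e^{-\Gamma}\zeta_n$, with probability at least $1-\beta/2$. Both means are at least $e^{-\Gamma}$, so their logarithms differ by at most $\zeta_n$. The subtracted constant cancels in this difference. Averaging over the two classes completes the proof. $\blacksquare$

### B.3 Proof of Lemma 3

Fix a finite set $F$ of units and $s>0$. The function
$$a\mapsto\log Z\Big(\sum_{h\in F}a_hh\Big)+\sum_{h\in F}(\mu c(h)+s)|a_h|$$
is continuous and at least $J^*+s\|a\|_1$. It therefore has a minimizer $\theta$, with output $f$.

The partial derivative of $\log Z$ in $a_h$ is $-\mathbb E_{P^f}[yh]$. The optimality conditions give
$$|\mathbb E_{P^f}[yh]|\le\mu c(h)+s\quad(h\in F),\qquad \mathbb E_{P^f}[yf]\ge\mu\Omega(\theta).$$
By (7) with $Q=P^f$, it follows that $\mathrm{KL}(P^f\|P)\le-J(\theta)\le-J^*$.

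Let $\mathcal K$ be the set of balanced laws with $\mathrm{KL}(Q\|P)\le-J^*$. Their densities form a closed, convex, uniformly integrable subset of $L^1(P)$. So $\mathcal K$ is weakly compact, by the Dunford–Pettis theorem.

For $Q\in\mathcal K$ and $t>0$, the entropy inequality gives
$$\mathbb E_Q\big[|h|\mathbf 1_{|h|>T}\big]\le t^{-1}\Big(-J^*+\log\mathbb E_Pe^{t|h|\mathbf 1_{|h|>T}}\Big).$$
Letting $T\to\infty$ and then $t\to\infty$ shows that these tails vanish uniformly on $\mathcal K$. Thus $Q\mapsto\mathbb E_Q[yh]$ is weakly continuous on $\mathcal K$.

The sets $\{Q\in\mathcal K:|\mathbb E_Q[yh]|\le\mu c(h)+s\}$, indexed by $h$ and $s>0$, are therefore closed. By the first step, they have the finite intersection property. Any point in their intersection is a certificate. $\blacksquare$

### B.4 Proof of Lemma 4

**Large weights.** By (9) and the boundedness of $\sigma'$,
$$|\mathbb E_Q[yh]|=|\mathbb E_Q[y(h-\sigma(b))]|\le C\|w\|.$$
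This is at most $\mu\|w\|^2/2$ when $\|w\|\ge T_0:=2C/\lambda$, which suffices for large $C_1$. Assume from now on that $\|w\|\le T_0$.

**Correlation as a function of the bias.** Apply the feasibility of $Q^1$ to the units $\sigma(s\,v\cdot x_1+b_0)$, where $\sigma'(b_0)\ne0$, and let $s\to0$. This gives $\mathbb E_{Q^1}[yx_1]=0$.

Put $X=w_1\cdot x_1$ and define
$$H(t)=\frac{\mathbb E_{Q^1}[y\,\sigma(X+b+t)]}{\mu\|w_1\|^2}.$$
Feasibility gives $|H|\le1$ on $\mathbb R$. In the Taylor expansion in $X$, the constant and linear terms contribute nothing to the expectation. Hence
$$H(t)=\frac1{\mu\|w_1\|^2}\,\mathbb E_{Q^1}\Big[yX^2\int_0^1(1-s)\,\sigma''(b+t+sX)\,ds\Big].$$

By (9), $H$ belongs to the family $\mathcal H$ of functions that are holomorphic on the open strip, are bounded there by $C$, and satisfy $\int_{\mathbb R}|H|\le C$. This family depends only on $(\lambda,K,\sigma)$. It is compact under locally uniform convergence, by Montel's theorem and Fatou's lemma. By integrability, no member has $1-H^2\equiv0$.

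**A uniform bound on flatness.** We claim that for each $T$ there is a constant $C_T$ such that, for all $H\in\mathcal H$ and $0<r\le1$,
$$\operatorname{Leb}\{t\in[-T,T]:|1-H(t)^2|\le r\}\le C_T\,r^{1/C_T}. \tag{15}$$
By compactness, it suffices to prove this in a neighborhood of each $H_0\in\mathcal H$.

Choose a closed rectangle inside the strip that contains $[-T,T]$ in its interior and has no zero of $1-H_0^2$ on its boundary. For $H$ near $H_0$, the function $F=1-H^2$ is uniformly bounded away from zero on this boundary. By Rouché's theorem, it has a fixed number $k$ of zeros $t_1,\dots,t_k$ inside, counted with multiplicity.

The maximum principle applied to $\prod_i(t-t_i)/F(t)$ gives
$$|F(t)|\ge c\prod_i|t-t_i|$$
on the rectangle, with $c>0$ uniform over the neighborhood. If $k\ge1$, the set in (15) is therefore covered by $k$ intervals of length $2(r/c)^{1/k}$. If $k=0$, it is empty for $r<c$. This proves (15).

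**Averaging over the spurious noise.** Let $Y=w_2\cdot x_2$. By (9) and $\|w_2\|\le T_0$, there is $T=T(\lambda,K,\sigma)$ with $Q_+(|Y|>T)\le1/4$.

Under $P_+$, the density of $Y$ is at most $K/\tau$. Take $r=\tau^{C_2}$ with $C_2$ large enough. By (15), the event that $|Y|\le T$ and $1-H(Y)^2\le r$ has $P_+$-probability at most $p_0$. By (9), it has $Q_+$-probability at most $1/4$.

So with $Q_+$-probability at least $1/2$, we have $|H(Y)|\le1-r/2$. It follows that $\mathbb E_{Q_+}|H(Y)|\le1-r/4$. Substituting in (8) gives
$$|\mathbb E_Q[yh]|\le\mu\|w_1\|^2\Big(1-\frac r4\Big)+\mu\|w_2\|^2\le\Big(\mu-\frac{\lambda r\tau^2}{4T_0^2}\Big)\|w\|^2 .$$
Since $\tau\le1/2$, the subtracted term is at least $\tau^{C_1}$ for a suitable $C_1$. $\blacksquare$
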